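\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\tc}{\tilde c}

\begin{document}

\title{Cost Variability and Feedback Beyond the\\ Second-Order Coding Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mahmood and Wagner showed that the second-order coding rate of a discrete memoryless channel (DMC) increases when the total cost is allowed a variance proportional to the blocklength $n$, instead of being bounded almost surely. We determine this gain to within $O(\log n)$ nats, with and without feedback, for every variance budget $\Sigma_n=O(n)$. The results hold at a fixed average error probability for simple-dispersion DMCs whose cost threshold meets a regularity condition. Every binary-input DMC with an active cost constraint and positive dispersion qualifies. For $\Sigma_n=o(n)$ the gain is, up to $O(\log n)$, asymptotic to an explicit multiple of $\Sigma_n/\sqrt n$ without feedback and of $(\Sigma_n\sqrt n)^{1/3}$ with feedback. A constant budget is therefore worth order $n^{1/6}$ nats to a feedback code. For $\Sigma_n$ proportional to $n$, we prove that the third-order term with feedback is negative and of exact order $\log n$, provided that some output is reachable from every input.
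\end{abstract}

\section{Introduction}

The number of nats that can be sent in $n$ uses of a DMC with a fixed error probability $\epsilon$ grows linearly in $n$. The next term is of order $\sqrt n$, and its coefficient is the second-order coding rate (SOCR) \cite{hayashi,ppv}. When inputs have a cost $c(\cdot)$, the SOCR depends on how the cost is limited. The almost-sure (a.s.) constraint requires
\begin{equation}\label{as}
\sum_{k=1}^n c(X_k)\le n\Gamma\quad\text{with probability one.}
\end{equation}
The mean and variance (m.v.) constraints of \cite{mwmv} require instead
\begin{equation}\label{mv}
\E\Big[\sum_{k=1}^n c(X_k)\Big]\le n\Gamma,\qquad
\Var\Big(\sum_{k=1}^n c(X_k)\Big)\le nV.
\end{equation}

Mahmood and Wagner \cite{mw} compared the two. Assuming positive dispersion and a unique optimal input distribution, they proved that every fixed $V>0$ gives a larger SOCR than \eqref{as}. For simple-dispersion channels with positive dispersion, they also proved that feedback leaves the SOCR under \eqref{as} unchanged. Feedback does raise the SOCR under \eqref{mv} \cite[Theorem 3]{mwmv}.

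These results resolve the logarithm of the code size to $o(\sqrt n)$. They therefore say little when the \emph{variance budget} $\Sigma_n=nV$ is $o(n)$, and they leave open how much variability is needed before it becomes useful. We answer this with expansions whose remainder is $O(\log n)$ uniformly over bounded $V$, so that $V$ may tend to zero with $n$ at any speed.

Suppose that $\Gamma$ is regular in the sense of Definition~\ref{regular}. Call the increase in the logarithm of the optimal code size, on passing from \eqref{as} to \eqref{mv}, the \emph{gain}. The expansions and their refinement show the following.
\begin{itemize}
\item Without feedback, a budget $\Sigma_n=o(n)$ yields a gain of order $\Sigma_n/\sqrt n$, up to $O(\log n)$ (Theorem~\ref{thm1}).
\item With feedback, it yields a gain of order $(\Sigma_n\sqrt n)^{1/3}$, up to $O(\log n)$. Under \eqref{as} itself, feedback is worth only $O(\log n)$ nats (Theorem~\ref{thm2}).
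\item With feedback and fixed $V>0$, the third-order term is $-\Theta(\log n)$ if some output is reachable from every input (Theorem~\ref{thm3}).
\end{itemize}
The leading constants in the first two statements are explicit. In particular, the gain outgrows $\log n$ exactly when
\[
\Sigma_n\gg \sqrt n\,\log n\quad\text{(no feedback)},\qquad\qquad
\Sigma_n\gg \frac{\log^3 n}{\sqrt n}\quad\text{(feedback)}.
\]
Feedback can thus exploit a total cost whose variance tends to zero.

\subsection{Related Work}

Without feedback, the SOCR under \eqref{as} is due to Hayashi \cite{hayashi}, and Kostina and Verd\'u \cite{kv} obtained a logarithmic remainder. The SOCR under \eqref{mv} was found in \cite{mwmv}; Gaussian channels and more general moment constraints are treated in \cite{mwg,mwmulti}. The sharpest earlier result under \eqref{mv} known to us is that of Mahmood, Wagner and Wilde \cite{mww}. It gives an $O(\log n)$ remainder for fixed $V>0$ without feedback, and it covers classical--quantum channels. Theorem~\ref{thm1} adds uniformity in $V$ and the behavior at small budgets. It serves as the benchmark for Theorems~\ref{thm2} and~\ref{thm3}, which are our main results. Table~\ref{tab} compares these statements.

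The sign in Theorem~\ref{thm3} contrasts with the Gaussian channel under an a.s.\ power constraint, where the third-order term is $+\frac12\log n$ with or without feedback \cite{tt15,ft}.

\begin{table}[h]
\centering
\caption{Precision of results for finite-input channels.}\label{tab}
\begin{tabular}{|l|c|c|l|}
\hline
Paper & Constraint & Feedback & Result\\ \hline
Kostina and Verd\'u \cite{kv} & a.s. & no & remainder $O(\log n)$\\
Mahmood and Wagner \cite{mw} & a.s. & yes & remainder $o(\sqrt n)$\\
Mahmood and Wagner \cite{mwmv,mw} & m.v., fixed $V$ & no & remainder $o(\sqrt n)$, strict gain in SOCR\\
Mahmood and Wagner \cite{mwmv} & m.v., fixed $V$ & yes & feedback strictly increases the SOCR\\
Mahmood, Wagner and Wilde \cite{mww} & m.v., fixed $V$ & no & remainder $O(\log n)$\\
Theorems \ref{thm1} and \ref{thm2} & a.s.; m.v., $0\le V\le\bar V$ & both & remainder $O(\log n)$, uniform in $V$\\
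Theorem \ref{thm3} & m.v., fixed $V$ & yes & third-order term $-\Theta(\log n)$, given a common output\\ \hline
\end{tabular}
\end{table}

Several ingredients of the proofs have precedents. Wagner, Shende and Altu\u{g} \cite{wsa} used controllers to build feedback codes, and Brownian embedding with a time change to prove a converse. Auxiliary output distributions that penalize atypical compositions appear in \cite{hayashi,tt13}. Normal approximation by modifying the integrand of an embedded martingale is used in \cite{emz}. We apply the last two ideas on every dyadic time scale, measured back from the end of the transmission. Our encoder pays for moderate bad luck and abandons the transmission after severe bad luck, much like truncated channel inversion on fading channels \cite{ycdp}. Feedback with variable power is studied for Gaussian channels under an expected power constraint in \cite{tft}.

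\section{Preliminaries}

The DMC $W$ has finite alphabets $\mathcal A$ and $\mathcal B$, rows $W_a=W(\cdot|a)$, and no all-zero column. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\one_a$ is the point mass at $a$. For a function $h$ on $\mathcal A$ and a vector $P\in\mathbb R^{\mathcal A}$, we write $h(P)=\sum_aP(a)h(a)$. The variable $G$ is standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. We put
\[
z=\Phi^{-1}(\epsilon),\qquad \delta_n=\frac{\log n}{\sqrt n}.
\]

Let $C(\Gamma)=\max\{I(P,W):c(P)\le\Gamma\}$ and $\Gamma_0=\min_ac(a)$, and let $\Gamma^*$ be the least threshold at which $C(\cdot)$ reaches its maximum. Fix $\Gamma\in(\Gamma_0,\Gamma^*)$ and write $C=C(\Gamma)$. The maximizers form a set $\Pi^*$. They all have cost $\Gamma$ and induce the same output distribution $Q^*>0$. For a supergradient $\lambda>0$ of $C(\cdot)$ at $\Gamma$, define
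\begin{align*}
i(a,y)&=\log\frac{W(y|a)}{Q^*(y)}, & \nu(a)&=\Var_{Y\sim W_a}\big(i(a,Y)\big),\\
\tc(a)&=\lambda\,(c(a)-\Gamma), & g(a)&=C+\tc(a)-D(W_a\|Q^*).
\end{align*}
The Kuhn--Tucker conditions state that $g\ge0$, with equality on the support of each member of $\Pi^*$ (cf.\ \cite[Proposition 1]{mwmv}). Since $I(P,W)=C+\tc(P)-g(P)-D(PW\|Q^*)$, the distributions that maximize $I(P,W)-\lambda c(P)$ form the polytope
\[
\Pi_\lambda=\{P:\ g(P)=0,\ PW=Q^*\}\supseteq\Pi^*.
\]
The channel is \emph{simple-dispersion} at $\Gamma$ if $\nu(P)$ takes a single value on $\Pi^*$ \cite{wsa,mw}. That value is the dispersion, and we denote it by $\sigma^2$.

\begin{definition}
A code with $M$ equiprobable messages and blocklength $n$ chooses $X_k$ from the message, and also from $Y^{k-1}$ if feedback is present. Its decoder estimates the message from $Y^n$. As in \cite{mw}, the pair of encoder and decoder may be random. The error probability and the cost moments are averaged over this randomness, the message and the noise. The largest $M$ attainable with error probability at most $\epsilon$ is $M^*(n,\epsilon,\Gamma)$ under \eqref{as} and $M^*(n,\epsilon,\Gamma,V)$ under \eqref{mv}. The subscript $\fb$ indicates feedback.
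\end{definition}

For a given code, $\mathcal C$ is the event of correct decoding, and
\[
S_k=\sum_{l\le k}\big[i(X_l,Y_l)-D(W_{X_l}\|Q^*)\big],\qquad U_k=\sum_{l\le k}\tc(X_l).
\]
The process $S_k$ is a martingale with bounded increments, and
\begin{equation}\label{decomp}
\sum_{l\le k}i(X_l,Y_l)=kC+S_k+U_k-\sum_{l\le k}g(X_l).
\end{equation}
With the normalization
\[
v=\lambda^2V/\sigma^2,
\]
the constraints \eqref{mv} become $\E U_n\le0$ and $\Var U_n\le n\sigma^2v$.

The letter $K$ denotes a positive constant that may change at each occurrence. It depends only on $W,c,\Gamma,\epsilon$ and an upper bound $\bar V$ on $V$, unless we say otherwise. The same holds for the constants in $O(\cdot)$. We always take $n$ large in terms of these quantities.

\subsection{Regular cost thresholds}

\begin{definition}\label{regular}
The threshold $\Gamma\in(\Gamma_0,\Gamma^*)$ is \emph{regular} if:
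\begin{itemize}
\item[(R1)] some $P^*\in\Pi^*$ has letters $a_+,a_-$ in its support with $c(a_+)>c(a_-)$;
\item[(R2)] there are $\sigma>0$ and $\mu\in\mathbb R$ such that $\nu(P)=\sigma^2+\mu\tc(P)>0$ for all $P\in\Pi_\lambda$.
\end{itemize}
\end{definition}

We fix such a $P^*$. The equations $g(a_\pm)=0$ determine $\lambda$, so $\lambda=C'(\Gamma)$. Condition (R2) implies simple dispersion.

\begin{remark}\label{scope}
Regularity is somewhat stronger than the hypothesis of \cite[Theorem 2]{mw}, which is simple dispersion with $\sigma>0$. Condition (R1) holds unless $\Gamma$ is the cost of a letter. If $c$ is constant on $\Pi_\lambda$, then $\Pi_\lambda=\Pi^*$ and (R2) is exactly that hypothesis. This is the case when the rows of $W$ are linearly independent. In particular, for a binary-input channel every $\Gamma\in(\Gamma_0,\Gamma^*)$ with $\sigma>0$ is regular.

Otherwise $c(\Pi_\lambda)$ is an interval. If $\Gamma$ is interior to it, then $\Pi^*$ is a hyperplane section through the relative interior of $\Pi_\lambda$, and simple dispersion forces $\nu$ to be affine in $c$ on $\Pi_\lambda$. A channel has only finitely many such intervals. Indeed, the set $\{g=0\}$ then supports a vector $x$ with $xW=0$ and $c(x)\ne0$, and any such $x$ gives $\lambda=-\sum_ax(a)H(W_a)/c(x)$, so this set determines $\lambda$. Hence, outside a finite set of thresholds, simple dispersion and $\min_a\nu(a)>0$ together imply regularity.
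\end{remark}

\section{Main Results}

\subsection{The gain for non-feedback codes}

Call a random variable $Z$ \emph{admissible} if $\E Z=0$ and $\E Z^2\le v$. Following \cite{mwmv}, let
\[
\mathcal K(r,v)=\inf\{\E\,\Phi(r-Z):Z\text{ admissible}\}.
\]
By Chebyshev's inequality, $\mathcal K(r,v)$ tends to $0$ and $1$ as $r\to\mp\infty$, uniformly in $V\le\bar V$. For the same reason, if $r$ lies in a fixed bounded set and $Z$ is admissible, then
\begin{equation}\label{slope}
\E\,\Phi(r+d-Z)\ge\E\,\Phi(r-Z)+d/K,\qquad 0\le d\le1.
\end{equation}
This inequality passes to $\mathcal K$, which is also Lipschitz in $r$. So $\mathcal K(r,v)=\epsilon$ has a unique root $r=\rho(v)$. The root is bounded for $V\le\bar V$, and $\rho(0)=z$. Define
\[
\gamma_\epsilon=\sup_{x\ne0}\frac{\Phi(z)+\phi(z)x-\Phi(z+x)}{\phi(z)\,x^2}.
\]
This is finite because $\Phi''$ is bounded, and positive because the numerator is positive for large $x$.

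\begin{theorem}\label{thm1}
Let $\Gamma$ be regular, $\epsilon\in(0,1)$ and $\bar V<\infty$. Uniformly over $0\le V\le\bar V$,
\begin{equation}\label{nf}
\log M^*(n,\epsilon,\Gamma,V)=nC+\sigma\sqrt n\,\rho(v)+O(\log n).
\end{equation}
Also, $\log M^*(n,\epsilon,\Gamma)=nC+\sigma\sqrt n\,z+O(\log n)$. For every budget $0\le\Sigma_n=o(n)$,
\begin{equation}\label{nfgain}
\log\frac{M^*(n,\epsilon,\Gamma,\Sigma_n/n)}{M^*(n,\epsilon,\Gamma)}
=(1+o(1))\,\frac{\gamma_\epsilon\lambda^2}{\sigma}\,\frac{\Sigma_n}{\sqrt n}+O(\log n).
\end{equation}
\end{theorem}
\textit{Proof:} See Section~\ref{pf1}.

The proof shows that $\rho(v)-z\sim\gamma_\epsilon v$ as $v\to0$. Since $\rho$ is nondecreasing, this quantifies the strict inequality of \cite[Theorem 1]{mw}.

\subsection{The gain for feedback codes}

For $b\ge0$ and $k=0,1,2$, let
\[
m_k(b)=\int_z^{z+b}(z+b-x)^k\phi(x)\,dx,\qquad \mathcal V(b)=m_2(b)-m_1(b)^2.
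\]
Then $m_1'=m_0\le1-\epsilon$ and
\begin{equation}\label{vprime}
\mathcal V'=2m_1(1-m_0)\ge2\epsilon\, m_1.
\end{equation}
So $\mathcal V$ increases strictly from $0$ to $\infty$. Define
\[
\rho_\fb(v)=z+b-m_1(b),\qquad\text{where }\mathcal V(b)=v.
\]

\begin{theorem}\label{thm2}
Let $\Gamma$ be regular, $\epsilon\in(0,1)$ and $\bar V<\infty$. Uniformly over $0\le V\le\bar V$,
\begin{equation}\label{fbexp}
\log M^*_\fb(n,\epsilon,\Gamma,V)=nC+\sigma\sqrt n\,\rho_\fb(v)+O(\log n).
\end{equation}
Also, $\log M^*_\fb(n,\epsilon,\Gamma)=nC+\sigma\sqrt n\,z+O(\log n)$. For every budget $0\le\Sigma_n=o(n)$,
\begin{equation}\label{fbgain}
\log\frac{M_\fb^*(n,\epsilon,\Gamma,\Sigma_n/n)}{M_\fb^*(n,\epsilon,\Gamma)}
=(1+o(1))\Big(\frac{3\lambda^2\sigma}{\phi(z)}\,\Sigma_n\sqrt n\Big)^{1/3}+O(\log n).
\end{equation}
\end{theorem}
\textit{Proof:} See Section~\ref{pf2}.

Informally, the cube root arises as follows. By \eqref{decomp}, an encoder that sees a shortfall in $S_n$ can make it up through $U_n$. Repairing shortfalls of at most $L$ nats takes extra cost of order $L$ with probability of order $L/\sqrt n$. This uses a variance of order $L^3/\sqrt n$.

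For fixed $V>0$ we can also determine the sign and order of the remainder in \eqref{fbexp}. Let
\[
w=\sum_{y\in\mathcal B}\min_{a\in\mathcal A}W(y|a),\qquad \kappa=C-\lambda(\Gamma-\Gamma_0).
\]
We have $w<1$ since $C>0$, and $w>0$ means that some output is reachable from every input. For a cheapest letter $a_0$ we have $\kappa=g(a_0)+D(W_{a_0}\|Q^*)$. If this were zero, then $\one_{a_0}$ would lie in $\Pi_\lambda$ and have $\nu(a_0)=0$. Thus $\kappa>0$ at every regular threshold.

\begin{theorem}\label{thm3}
Let $\Gamma$ be regular, and fix $\epsilon\in(0,1)$ and $V>0$. If $w>0$, there is a constant $K$, which may depend on $V$, such that for all large $n$
\[
-K\log n\le\log M^*_\fb(n,\epsilon,\Gamma,V)-nC-\sigma\sqrt n\,\rho_\fb(v)
\le-\frac{\kappa}{2\log(1/w)}\log n+K\sqrt{\log n}.
\]
If $w=0$, the same holds with upper bound $K\sqrt{\log n}$.
\end{theorem}
\textit{Proof:} See Section~\ref{pf3}.

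So the order of the remainder in \eqref{fbexp} is best possible when $w>0$. We do not determine the exact coefficient of $\log n$.

\subsection{Lemmas shared by the proofs}

A \emph{controller} $F$ specifies the law of $X_k$ given $(X^{k-1},Y^{k-1})$. It can be viewed as a random code with one message. The first lemma contains variants of the meta-converse \cite{ppv} and of the controller bound \cite[Lemma 14]{wsa}.

\begin{lemma}\label{oneshot}
(a) Let $q>0$ be a distribution on $\mathcal B^n$, and let $\imath=\log\big(W(Y^n|X^n)/q(Y^n)\big)$. Every feedback code with $M$ messages satisfies $\E[\one_{\mathcal C}\,Me^{-\imath}]\le1$. In particular, $\Pp(\mathcal C,\ \imath<\log M-\log n)\le1/n$.

(b) Let $F$ use only letters in the support of $P^*$. For $n'\le n$, put
\[
\jmath=\sum_{k\le n'}\Big[i(X_k,Y_k)-\log\frac{F(X_k|X^{k-1},Y^{k-1})}{P^*(X_k)}\Big].
\]
For every $M$, there is a code whose pair $(X^n,Y^n)$ has the law induced by $F$ and whose error probability is at most $\Pp(\jmath<\log M+\log n)+1/n$. The code needs no feedback if $F$ ignores the outputs.
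\end{lemma}
\begin{IEEEproof}
(a) Condition on the randomness of the code. The expectation is then at most the sum of $q$ over the disjoint decoding sets.

(b) Give each message an independent copy of the randomness of $F$. The decoder runs each message's encoder against the received $y^n$ and picks the largest score $\jmath$. Given $y^n$, the score of a wrong message satisfies $\E e^{\jmath}\le\prod_{k\le n'}\sum_aP^*(a)W(y_k|a)/Q^*(y_k)=1$. Markov's inequality and the union bound finish the proof.
\end{IEEEproof}

We divide time into dyadic blocks. Let
\[
J=\lfloor\log_2n\rfloor+1,\quad N_j=\lfloor n2^{-j}\rfloor,\quad k_j=n-N_j,\quad I_j=\{k_{j-1}+1,\dots,k_j\},\quad n_j=|I_j|.
\]
Then $N_j\le n_j\le N_j+1$, $n_{j+1}\le n_j\le3n_{j+1}$ and $n_J=1$. Let $t_j$ be the type of the inputs on $I_j$, and put $\omega_j(x)=\min\{x^2/n_j,|x|\}$.

A nonnegative random variable $\Theta$ is \emph{tame} if $\E e^{\theta\Theta}\le n^{K\theta}$ for $0\le\theta\le1/K$, with $K$ independent of $n$ and of the code. The constant $K\log n$ is tame. Constant multiples of tame variables, and sums of boundedly many of them, are tame by H\"older's inequality. A tame variable satisfies
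\[
\E\Theta\le K\log n,\qquad \Pp(\Theta>K\log n)\le n^{-10}.
\]

\begin{lemma}\label{tame}
Let $\xi_1,\dots,\xi_n$ be martingale differences, and let $\xi(I_j)=\sum_{k\in I_j}\xi_k$. If $|\xi_k|\le K$, then $\sum_j\xi(I_j)^2/n_j$ is tame. If $\E[e^{|\xi_k|/K}\mid\text{past}]\le K$, then $\sum_j\omega_j(\xi(I_j))$ is tame.
\end{lemma}
\begin{IEEEproof}
Given the past at time $k_{j-1}$, the $j$th term exceeds $x$ with probability at most $2e^{-x/K}$. This is Azuma's inequality in the first case and Bernstein's in the second. The conditional moment generating function of that term is therefore at most $1+K\theta$ for $\theta\le1/K$. Multiply over the $J\le K\log n$ blocks.
\end{IEEEproof}

A direct Brownian embedding of $S_n$ has a clock error of order $\sqrt n$, and hence a spatial error of order $n^{1/4}$. That would hide a gain of order $n^{1/6}$. The next lemma avoids this by correcting each block's clock error during the following block.

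\begin{lemma}\label{couple}
Let $\Gamma$ be regular, and let $(\mathcal S,\mu')$ be either $(\Pi_\lambda,\mu)$ or $(\{P^*\},0)$. Put $\Lambda=\sum_jn_j\dist(t_j,\mathcal S)^2$. Any feedback code can be realized jointly with a standard Brownian motion $\tilde B$, a random time $\tilde T\ge0$ and a tame variable $\Theta$ such that, for every $\eta>0$,
\begin{align}
|\tilde T-n\sigma^2-\mu'U_n|&\le K\Lambda+\Theta,\label{clock}\\
|S_n-\tilde B(\tilde T)|&\le\eta\,(K\Lambda+\Theta)+R_\eta/\eta,\label{space}
\end{align}
where $R_\eta\ge0$ and $\Pp(R_\eta>x)\le2e^{-x}$.
\end{lemma}
\textit{Proof:} See Appendix~\ref{appA}.

All our converses rest on the following consequence. It assumes no cost constraint.

\begin{lemma}\label{env}
Let $\Gamma$ be regular. There is a constant $\eta_0\in(0,1]$ such that, for $(\log n)^{-1/2}\le\eta\le\eta_0$, some distribution $q>0$ on $\mathcal B^n$, not depending on the code, has the following property. Any feedback code can be realized jointly with a random function $\Psi:\mathbb R\to\mathbb R$ and a random variable $\Delta\ge0$ such that:
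\begin{itemize}
\item[(a)] $\imath-nC\le\Psi(U_n)+\Delta$;
\item[(b)] $u\mapsto\Psi(u)-u$ is $\frac12$-Lipschitz, so $\Psi$ is an increasing bijection;
\item[(c)] for all real $x$ and $u$,
\[
\Pp(\Psi(u)\ge x)\le\bar\Phi\Big(\frac{x-u}{\sigma\sqrt n}\Big)+\frac K{\eta\sqrt n}+\frac{K|u|}n;
\]
\item[(d)] $\E\Delta\le K(\eta\log n+1/\eta)$ and $\Pp(\Delta>K\eta^{-1}\log n)\le1/n$.
\end{itemize}
\end{lemma}
\textit{Proof:} See Appendix~\ref{appB}.

Take $\eta=\eta_0$, and for any $M$ write $r=(\log M-nC)/(\sigma\sqrt n)$. Lemma~\ref{env} gives, for every encoder and every real $u$,
\begin{equation}\label{tail}
\Pp\big(\imath\ge\log M-\log n,\ U_n\le u\big)\le\bar\Phi\Big(r-\frac u{\sigma\sqrt n}\Big)+K\delta_n+\frac{K|u|}n.
\end{equation}

\section{Proof of Theorem \ref{thm1}}\label{pf1}

\subsection{Converse}

Under \eqref{as}, Lemma~\ref{oneshot}(a) and \eqref{tail} with $u=0$ give $1-\epsilon\le\bar\Phi(r)+K\delta_n$. Hence, with or without feedback,
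\begin{equation}\label{asconv}
r\le z+K\delta_n.
\end{equation}
Under \eqref{mv}, the variable
\begin{equation}\label{Zdef}
Z=\frac{U_n-\E U_n}{\sigma\sqrt n}
\end{equation}
is admissible, and $U_n\le\sigma\sqrt nZ$. Without feedback, conditioning on $X^n=x^n$ produces the encoder that always sends $x^n$. Apply \eqref{tail} to it with $u=\sigma\sqrt nZ(x^n)$, and average over $x^n$. With Lemma~\ref{oneshot}(a), this gives $1-\epsilon\le\E\bar\Phi(r-Z)+K\delta_n$. Thus $\mathcal K(r,v)\le\epsilon+K\delta_n$, and \eqref{slope} gives $r\le\rho(v)+K\delta_n$.

\subsection{Achievability}

Put $\beta=\tc(a_+)-\tc(a_-)$ and $\mathbf e=(\one_{a_+}-\one_{a_-})/\beta$, so that $\tc(\mathbf e)=1$. Round $nP^*$ to a composition of $n$ with the same support, and then move a bounded number of symbols from $a_+$ to $a_-$. For any constant $K_0$, this yields a composition $\mathbf n_0$ with $\|\mathbf n_0-nP^*\|\le K$ and $\tc(\mathbf n_0)\le-K_0$. Let $[u]$ be $u$ rounded toward zero to a multiple of $\beta$, and define
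\[
\mathbf n(u)=\mathbf n_0+[u]\,\mathbf e.
\]
If $|u|\le n/K$, then $\mathbf n(u)$ is a composition with $\nu(\mathbf n(u))\ge n\sigma^2/2$.

Choose an admissible $Z$ with $\E\Phi(\rho(v)-Z)\le\epsilon+1/n$. Let $u=\sigma\sqrt nZ$ if this number is in the range just described, and $u=0$ otherwise. The second case has probability at most $K/n$, and $|\E u|\le K$. Send a uniformly random sequence of composition $\mathbf n(u)$. Then $\Var U_n\le\E([u]^2)\le n\sigma^2v$, and $\E U_n\le0$ once $K_0$ is large.

Let $t=\mathbf n(u)/n$. The usual lower bound on the size of a type class gives
\[
\log\frac{F(X^n)}{\prod_kP^*(X_k)}\le nD(t\|P^*)+|\mathcal A|\log(n+1)\le K\Big(\log n+\frac{u^2}n\Big).
\]
By \eqref{decomp}, the score with $n'=n$ satisfies $\jmath\ge nC+S_n+u-K(\log n+u^2/n)$. Given $u$ and $X^n$, the variable $S_n$ is a sum of independent bounded centered terms with total variance $n\sigma^2+O(1+|u|)$. Applying the Berry--Esseen theorem and averaging, we get
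\[
\Pp(\jmath<\log M+\log n)\le\E\Phi(r-Z)+K\delta_n.
\]
By \eqref{slope} and Lemma~\ref{oneshot}(b), some $r\ge\rho(v)-K\delta_n$ is achievable. This proves \eqref{nf}. For $v=0$ the code has a constant composition and obeys \eqref{as}. Together with \eqref{asconv}, this proves the a.s.\ expansions in both Theorem~\ref{thm1} and Theorem~\ref{thm2}.

\subsection{Small budgets}

Let $d=\rho(v)-z$. Taylor's theorem gives $0\le\Phi(r)-\mathcal K(r,v)\le Kv$, so $0\le d\le Kv$ for small $v$. By the definition of $\gamma_\epsilon$, every admissible $Z$ satisfies
\[
\E\Phi(z+d-Z)\ge\epsilon+\phi(z)\big[d-\gamma_\epsilon(d^2+v)\big].
\]
Hence $d\le\gamma_\epsilon v+O(v^2)$.

For the other direction we use two-point laws, as in \cite{mw,mww}. Fix $x\ne0$. Let $Z=-x$ with probability $v/(v+x^2)$, and $Z=v/x$ otherwise. This $Z$ is admissible, so
\[
\epsilon\le\E\Phi(z+d-Z)=\epsilon+\phi(z)d-\frac v{x^2}\big[\Phi(z)+\phi(z)x-\Phi(z+x)\big]+o(v).
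\]
Letting $v\to0$ and then optimizing over $x$ gives $d\sim\gamma_\epsilon v$. Substituting $v=\lambda^2\Sigma_n/(n\sigma^2)$ in \eqref{nf} proves \eqref{nfgain}.

\section{Proof of Theorem \ref{thm2}}\label{pf2}

Let $b$ solve $\mathcal V(b)=v$. It is bounded for $V\le\bar V$. As $b\to0$, we have $m_1(b)=O(b^2)$ and $\mathcal V(b)=\phi(z)b^3/3+O(b^4)$. Hence $\rho_\fb(v)-z\sim(3v/\phi(z))^{1/3}$. So \eqref{fbgain} follows from \eqref{fbexp} and the a.s.\ expansion proved above, and only \eqref{fbexp} remains.

\subsection{Converse}

If $v=0$, then $U_n\le0$ almost surely and \eqref{asconv} applies. Let $v>0$, write $m_k=m_k(b)$, and define
\[
\psi(x)=\Big(1-\frac{x_+^2}{b^2}\Big)_+=\int_0^b\one\{x\le y\}\frac{2y}{b^2}\,dy,\qquad
\mathcal L(r)=\E\psi(r+m_1-G)=\int_0^b\bar\Phi(r+m_1-y)\frac{2y}{b^2}\,dy.
\]
The function $\mathcal L$ is decreasing. Since $2y/b^2$ is a probability density on $[0,b]$ and $b$ is bounded,
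\begin{equation}\label{Lslope}
\mathcal L(\rho_\fb(v)+d)\le\mathcal L(\rho_\fb(v))-d/K,\qquad0\le d\le1.
\end{equation}
Moreover, $\mathcal L(\rho_\fb(v))=\E\psi(z+b-G)=1-\epsilon-m_2/b^2$.

Consider a feedback code that obeys \eqref{mv} and has error probability at most $\epsilon$. Define $Z$ by \eqref{Zdef}. Pointwise,
\[
\one_{\mathcal C}\le\one_{\mathcal C}\,\psi(Z+m_1)+(Z+m_1)^2/b^2,
\]
and $\E(Z+m_1)^2\le v+m_1^2=m_2$. Therefore
\begin{equation}\label{dual}
\mathcal L(\rho_\fb(v))\le\E\big[\one_{\mathcal C}\,\psi(Z+m_1)\big]=\int_0^b\Pp(\mathcal C,\ Z\le y-m_1)\frac{2y}{b^2}\,dy.
\end{equation}
The event $Z\le y-m_1$ implies $U_n\le\sigma\sqrt n(y-m_1)$. By Lemma~\ref{oneshot}(a) and \eqref{tail}, the right side of \eqref{dual} is at most $\mathcal L(r)+K\delta_n$. Now \eqref{Lslope} gives $r\le\rho_\fb(v)+K\delta_n$.

\subsection{Achievability}

The budget may be far smaller than one, so the total cost must be exactly constant outside a rare event. We arrange this by controlling the whole composition of $X^n$.

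The scheme uses constants $K_1,\dots,K_5$, which will be fixed in that order. Each $K$ below may depend on those already fixed, but not on later ones. How large $n$ must be may depend on all five. Put
\[
b'=b-K_5\delta_n,\qquad L=\sigma\sqrt n\,b'.
\]
If $L<\log n$, then $\rho_\fb(v)\le z+(K_5+1/\sigma)\delta_n$, and the constant-composition code of Section~\ref{pf1} suffices. So assume $\log n\le L\le K\sqrt n$, and define
\[
s_-=\sigma\sqrt n\,(z-K_3\delta_n),\qquad s_+=s_-+L,\qquad u_0=-\sigma\sqrt n\,m_1(b')-K_4\log n,
\]
\[
f(x)=\min\{(s_+-x)_+,\,L\}.
\]
Let $j_1$ be the last index with $N_j\ge K_1L$, and let $j_2\ge j_1$ be the last index with $N_j\ge K_1\log n$. For $K_1\ge1$ we have $N_{j_1}\le3K_1L$ and $N_{j_2}\le3K_1\log n$.

\emph{The controller.} Let $D_j=\sum_{k\le k_j}(\one_{X_k}-P^*)$. Before block $j$, the encoder computes a target $\tau_j$ for $U_{k_j}$. It then draws the inputs of the block independently from
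\[
F_j=P^*+(\tau_j\mathbf e-D_{j-1})/n_j.
\]
The first targets are $\tau_{j+1}=u_0+f(S_{k_j})$ for $0\le j\le j_1$. At time $k_{j_1}$, the value $S^*=S_{k_{j_1}}$ selects one of three modes.
\begin{itemize}
\item \emph{Quit}, if $S^*<s_-$. The encoder fills all remaining positions so that $X^n$ has composition $\mathbf n(u_0)$.
\item \emph{Steer}, if $s_-\le S^*\le s_++K_2L$. It sets $\tau_{j+1}=u_0+f(S^*)-(S_{k_j}-S^*)$ for $j_1\le j\le j_2$.
\item \emph{Coast}, if $S^*>s_++K_2L$. It sets $\tau_{j+1}=u_0$ for $j_1\le j\le j_2$.
\end{itemize}
In the last two modes, the positions after $k_{j_2}$ are filled so that $X^n$ has composition $\mathbf n(\tau_{j_2+1})$. The encoder \emph{defaults} if $F_j\ge P^*/2$ fails in some coordinate, or if a required filling does not exist. It then sends $a_+$ until the end. It does the same after histories that are impossible under $W$.

\emph{Step 1: defaults are rare.} Let $F^\circ_k$ be the actual conditional law of $X_k$, and let $\zeta_j=\sum_{k\in I_j}(\one_{X_k}-F_k^\circ)$. By Lemma~\ref{tame},
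\[
\Upsilon=\sum_j\frac{\|\zeta_j\|^2+(S_{k_j}-S_{k_{j-1}})^2}{n_j}
\]
is tame. So the event $\mathcal G=\{\Upsilon\le K\log n\}$ has probability at least $1-n^{-10}$.

Until the encoder fills or defaults, $D_j=\tau_j\mathbf e+\zeta_j$. Hence
\[
n_1(F_1-P^*)=\tau_1\mathbf e,\qquad n_{j+1}(F_{j+1}-P^*)=(\tau_{j+1}-\tau_j)\mathbf e-\zeta_j.
\]
We have $|\tau_1|\le K\sqrt n$. Since $f$ is $1$-Lipschitz, $|\tau_{j+1}-\tau_j|\le|S_{k_j}-S_{k_{j-1}}|$ in every mode. Therefore, on $\mathcal G$,
\begin{equation}\label{energy}
\sum_jn_j\|F_j-P^*\|^2\le K\log n,
\end{equation}
where the sum runs over all blocks for which $F_j$ is computed. These blocks have $n_j\ge K_1\log n$, so $\|F_j-P^*\|^2\le K/K_1$.

A filling that starts after block $j$ and aims at $\mathbf n(\tau)$ needs the letter counts
\[
\mathbf n(\tau)-k_jP^*-D_j=N_jP^*+(\tau-\tau_j)\mathbf e-\zeta_j+O(1).
\]
These are integers that sum to $N_j$ and vanish off the support of $P^*$. On $\mathcal G$ they differ from $N_jP^*$ by at most $K\sqrt{N_j\log n}\le KN_j/\sqrt{K_1}$, plus $KL\le KN_j/K_1$ in the quit mode. Fix $K_1$ large. Then the counts are nonnegative, $F_j\ge P^*/2$, and no default occurs on $\mathcal G$.

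\emph{Step 2: the score.} Use Lemma~\ref{oneshot}(b) with $n'=k_{j_2}$. Suppose that $\mathcal G$ occurs and the encoder does not quit. For $j\le j_2$, the inequality $\log x\le x-1$ gives
\[
\sum_{k\in I_j}\log\frac{F_j(X_k)}{P^*(X_k)}\le\sum_{a:P^*(a)>0}\big(n_jF_j(a)+\zeta_j(a)\big)\frac{F_j(a)-P^*(a)}{P^*(a)}
\le K\Big(n_j\|F_j-P^*\|^2+\frac{\|\zeta_j\|^2}{n_j}\Big).
\]
The sum of these terms over $j$ is at most $K\log n$. Also, $U_{k_{j_2}}=\tau_{j_2}+\tc(\zeta_{j_2})=\tau_{j_2+1}+O(\log n)$. By \eqref{decomp},
\[
\jmath\ge nC+\tau_{j_2+1}+S_{k_{j_2}}-K\log n.
\]
When steering, $\tau_{j_2+1}+S_{k_{j_2}}=u_0+f(S^*)+S^*\ge u_0+s_+$. When coasting, the Cauchy--Schwarz inequality gives $|S_{k_{j_2}}-S^*|\le\sqrt{N_{j_1}\Upsilon}\le KL$. Taking $K_2$ to be this last constant yields the same lower bound. In both modes,
\begin{equation}\label{score}
\jmath\ge nC+u_0+s_+-K\log n.
\end{equation}

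\emph{Step 3: the law of $S^*$.} Apply Lemma~\ref{couple} at blocklength $k_{j_1}$, with its own dyadic blocks, $\mathcal S=\{P^*\}$ and $\eta=1$. If such a block $I$ has input type $t$, then
\[
|I|\,\|t-P^*\|^2\le2\sum_{k\in I}\|F_k^\circ-P^*\|^2+\frac2{|I|}\Big\|\sum_{k\in I}(\one_{X_k}-F^\circ_k)\Big\|^2.
\]
By \eqref{energy} and Lemma~\ref{tame}, $\Lambda\le K\log n$ with probability at least $1-K/n$. With probability at least $1-K/n$, then, both $|\tilde T-k_{j_1}\sigma^2|$ and $|S^*-\tilde B(\tilde T)|$ are at most $K\log n$. Over a fixed time interval of length $O(\log n)$, Brownian motion oscillates by $O(\log n)$ except with probability $1/n$. Hence $|S^*-\tilde B(k_{j_1}\sigma^2)|\le K\log n$ except with probability $K/n$. Since $n-k_{j_1}\le K\sqrt n$,
\begin{equation}\label{BE}
\sup_x\Big|\Pp(S^*\le x)-\Phi\Big(\frac x{\sigma\sqrt n}\Big)\Big|\le K\delta_n.
\end{equation}
Fix $K_3$ so that $\Pp(\text{quit})\le\epsilon-2/n$. By \eqref{score} and Lemma~\ref{oneshot}(b), the error probability is at most $\epsilon$ for some $M$ with
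\begin{equation}\label{size}
\log M\ge nC+u_0+s_+-K\log n.
\end{equation}

\emph{Step 4: the cost.} Put
\[
H=(s_+-S^*)_+\one\{S^*\ge s_-\},\qquad U^\circ=H-\one_{\text{steer}}\,(S_{k_{j_2}}-S^*).
\]
On $\mathcal G$, the final composition is $\mathbf n(u_0+U^\circ)$ in all three modes. Thus
\[
U_n=\tc(\mathbf n(u_0))+U^\circ+R,
\]
where $|R|\le2\beta\,\one_{\text{steer}}$ on $\mathcal G$, and $|R|\le Kn$ always. By \eqref{BE} and $L\ge\log n$, we have $\Pp(\text{steer})\le KL/\sqrt n$. Hence $\E R^2\le KL/\sqrt n$.

The law of $S^*-s_-$ is within Kolmogorov distance $K\delta_n$ of that of $\sigma\sqrt n(G-z)$. As functions of $S^*$, the variables $H$ and $H^2$ have total variation $2L$ and $2L^2$. Therefore
\[
\E H=\sigma\sqrt n\,m_1(b')+O(L\delta_n),\qquad\Var H=n\sigma^2\mathcal V(b')+O(L^2\delta_n).
\]
Given the past at time $k_{j_1}$, the increment $S_{k_{j_2}}-S^*$ has mean zero and variance at most $KL$. So $\E U^\circ=\E H$, and
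\[
\Var U^\circ\le\Var H+KL^2/\sqrt n\le n\sigma^2\mathcal V(b')+KL^2\delta_n\le KL^3/\sqrt n.
\]
The last step uses $\mathcal V(b')\le Kb'^3$ and $L\ge\log n$.

Since $L\delta_n\le K\log n$, we have $\E U_n\le(K-K_4)\log n$. Fix $K_4$ so that this is nonpositive. Next,
\[
\Var U_n\le\Var U^\circ+2\sqrt{\Var U^\circ\cdot\E R^2}+\E R^2\le n\sigma^2\big[\mathcal V(b')+Kb'^2\delta_n\big].
\]
On the bounded range in question, $m_1(x)\ge x^2/K$. So \eqref{vprime} gives $v=\mathcal V(b)\ge\mathcal V(b')+K_5\,b'^2\delta_n/K$. Fixing $K_5$ large gives $\Var U_n\le n\sigma^2v$, and the code obeys \eqref{mv}.

Finally, $x\mapsto x-m_1(x)$ is $1$-Lipschitz. Hence $u_0+s_+=\sigma\sqrt n\,\rho_\fb(v)-O(\log n)$, and \eqref{size} completes the proof.

\section{Proof of Theorem \ref{thm3}}\label{pf3}

The lower bound is part of Theorem~\ref{thm2}. For the upper bound, we use the fact that the last $\ell$ outputs carry no information with probability $w^\ell$. When $w^\ell$ is well above $n^{-1/2}$, a good code cannot rely on those outputs. In this section constants may depend on $V$, and $b$, $m_1$, $\psi$ and $\mathcal L$ are as in Section~\ref{pf2}.

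If $w>0$, let
\[
\ell=\Big\lfloor\frac{\frac12\log n-2\log\log n}{\log(1/w)}\Big\rfloor,\qquad p=w^\ell\ge\frac{\log^2n}{\sqrt n}.
\]
If $w=0$, let $\ell=0$ and $p=1$. Put $n'=n-\ell$.

Take a feedback code that obeys \eqref{mv} and has error probability at most $\epsilon$. Write $W_a=wQ_0+(1-w)W'_a$, where the distribution $Q_0$ does not depend on $a$. For each $k>n'$, draw $\tilde Y_k\sim Q_0$ and an independent switch that is on with probability $w$. Let $Y_k=\tilde Y_k$ if the switch is on, and otherwise draw $Y_k$ from $W'_{X_k}$. Let $\mathcal D$ be the event that all $\ell$ switches are on, so that $\Pp(\mathcal D)=p$.

Define a \emph{shortened code} of length $n'$. It has the same encoder, and it applies the original decoder to $(Y^{n'},\tilde Y_{n'+1},\dots,\tilde Y_n)$. Let $\mathcal C'$ be the event that it decodes correctly. On $\mathcal D$, the events $\mathcal C$ and $\mathcal C'$ coincide.

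Apply Lemma~\ref{env} to the shortened code with $\eta=(\log n')^{-1/2}$. This gives $q$, $\Psi$, $\Delta$ and an information density $\imath'$. Take the switches and the noise of $W'$ independent of everything in that construction. Let $\Delta'=\one_{\mathcal C'}(\log M-\imath')_+$. Lemma~\ref{oneshot}(a) gives $\E\Delta'\le1$, so
\begin{equation}\label{Dmean}
\E(\Delta+\Delta')\le K\sqrt{\log n}.
\end{equation}

We first bound the cost that correct decoding requires. Each letter has $\tc(a)\ge-(C-\kappa)$, so $U_n\ge U_{n'}-\ell(C-\kappa)$. Define
\[
u^*=\Psi^{-1}(\log M-n'C)-\ell(C-\kappa),\qquad Z^*=m_1+\frac{u^*-2\Delta-2\Delta'}{\sigma\sqrt n}.
\]
On $\mathcal C'$, parts (a) and (b) of Lemma~\ref{env} give
\[
\log M-n'C\le\Psi(U_{n'})+\Delta+\Delta'\le\Psi(U_{n'}+2\Delta+2\Delta').
\]
With $Z$ as in \eqref{Zdef}, it follows that $Z+m_1\ge Z^*$ on $\mathcal C'$.

Now apply Lemma~\ref{oneshot}(a) to the full code, using the product of $q$ and the uniform distribution on $\mathcal B^\ell$. On $\mathcal C$, outside an event of probability at most $1/n$, we get $\log M\le\imath'+\ell\log|\mathcal B|+\log n$. The same argument then gives $Z+m_1\ge Z^*-\varepsilon_n$, where $\varepsilon_n=K\delta_n$.

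We have $\mathcal C\setminus\mathcal C'\subseteq\mathcal D^c$, and $\mathcal D$ is independent of $(Z^*,\mathcal C')$. Since $\psi$ is nonincreasing, \eqref{dual} gives
\begin{align}
\mathcal L(\rho_\fb(v))&\le\E\big[\one_{\mathcal C'}\psi(Z^*)\big]+(1-p)\,\E\big[(1-\one_{\mathcal C'})\psi(Z^*-\varepsilon_n)\big]+\frac1n\notag\\
&\le\E\chi(Z^*)+\frac1n,\label{chi}
\end{align}
where $\chi(x)=\max\{\psi(x),(1-p)\psi(x-\varepsilon_n)\}$. The function $\chi$ is nonincreasing and $(2/b)$-Lipschitz. It equals $1$ for $x\le0$ and $0$ for $x\ge b+\varepsilon_n$.

Let $r'=(\log M-nC+\kappa\ell)/(\sigma\sqrt n)$. For $x$ in a fixed bounded set, Lemma~\ref{env}(c) gives
\[
\Pp(u^*\le\sigma\sqrt n\,x)=\Pp\Big(\Psi\big(\sigma\sqrt n\,x+\ell(C-\kappa)\big)\ge\log M-n'C\Big)\le\bar\Phi(r'-x)+K\sqrt{\frac{\log n}n}.
\]
Remove $\Delta$ and $\Delta'$ from $Z^*$ using \eqref{Dmean} and the Lipschitz property. Then integrate the last bound against the probability measure $-d\chi$. The result is
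\begin{equation}\label{chiG}
\E\chi(Z^*)\le\E\chi(r'+m_1-G)+K\sqrt{\frac{\log n}n}.
\end{equation}

It remains to replace $\chi$ by $\psi$. We have
\[
0\le\chi(x)-\psi(x)\le\big(2\varepsilon_n/b-p\,\psi(x-\varepsilon_n)\big)_+\one\{x-\varepsilon_n<b\}.
\]
Here $\psi(y)\ge\min\{1,1-y/b\}$ and $\varepsilon_n/p\to0$. So the difference vanishes unless $b-2\varepsilon_n/p<x-\varepsilon_n<b$. Consequently,
\begin{equation}\label{area}
\int(\chi-\psi)\,dx\le\frac{4\varepsilon_n^2}{bp}\le\frac K{\sqrt n}.
\end{equation}
Combining \eqref{chi}, \eqref{chiG} and \eqref{area} gives $\mathcal L(\rho_\fb(v))\le\mathcal L(r')+K\sqrt{(\log n)/n}$. By \eqref{Lslope},
\[
\log M\le nC+\sigma\sqrt n\,\rho_\fb(v)-\kappa\ell+K\sqrt{\log n}.
\]
Substituting the value of $\ell$ proves the theorem.

\appendices

\section{Proof of Lemma \ref{couple}}\label{appA}

\emph{Embedding.} We use Skorokhod's construction. Let $B$ be a standard Brownian motion. The message, the code and all auxiliary draws are independent of $B$ and belong to the time-zero $\sigma$-field of its filtration.

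For $Y\sim W_a$, the centered variable $\xi=i(a,Y)-D(W_a\|Q^*)$ takes finitely many values. Its law is therefore a finite mixture of centered laws on at most two points. Set $T_0=0$. Given $X_k=a$, draw a component of this mixture. Let $T_k$ be the first $t\ge T_{k-1}$ at which $B(t)-B(T_{k-1})$ lies in the support of that component. Draw $Y_k$ from $W_a$ conditioned on $\xi=B(T_k)-B(T_{k-1})$. This realizes the code, the $T_k$ are stopping times, and $S_k=B(T_k)$.

Condition on the message, the code, $Y^{k-1}$ and $T_1,\dots,T_{k-1}$. Then $T_k-T_{k-1}$ has mean $\nu(X_k)$. It is also at most the exit time from a fixed interval, which has an exponential moment. Put
\[
A_j=T_{k_j}-T_{k_{j-1}},\qquad x_j=A_j-n_j\nu(t_j),\qquad\Omega_j=\omega_j(x_j)+n_j\dist(t_j,\mathcal S)^2.
\]
By Lemma~\ref{tame}, $\sum_j\Omega_j$ is $\Lambda$ plus a tame variable.

The clock error of block $j$ is $d_j=A_j-n_j(\sigma^2+\mu'\tc(t_j))$. On $\mathcal S$ we have $\nu(P)=\sigma^2+\mu'\tc(P)\ge\nu_0$ for a constant $\nu_0>0$. Comparing $t_j$ with its nearest point in $\mathcal S$ gives
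\[
\max\{|d_j|,\ n_j\nu_0-A_j\}\le|x_j|+Kn_j\dist(t_j,\mathcal S).
\]
The function $\omega_j$ increases with $|x|$, and $\omega_j(x+y)\le4\omega_j(x)+4\omega_j(y)$. Hence
\begin{equation}\label{omega}
\omega_j(d_j)\le K\Omega_j,\qquad\text{and}\qquad n_j\le K\Omega_j\ \text{ whenever }A_j<\nu_0n_j/2.
\end{equation}

\emph{Correcting the clock.} For $j<J$, let $h_j=\nu_0n_{j+1}/2$, and let $\bar d_j$ be $d_j$ clipped to $[-h_j/2,h_j/2]$. Define
\[
\alpha(t)=\sqrt{1-\bar d_j/h_j}\quad\text{for }T_{k_j}<t\le\min\{T_{k_j}+h_j,\ T_{k_{j+1}}\},\quad 1\le j<J,
\]
and $\alpha(t)=1$ at all other times. This process is predictable, and $\frac12\le\alpha^2\le\frac32$. The Dambis--Dubins--Schwarz theorem \cite[Theorem 3.4.6]{ks} gives a standard Brownian motion $\tilde B$ with $\int_0^t\alpha\,dB=\tilde B\big(\int_0^t\alpha^2ds\big)$. Let $\tilde T=\int_0^{T_n}\alpha^2ds$. Then
\[
\tilde T-n\sigma^2-\mu'U_n=d_J+\sum_{j<J}\Big[d_j-\bar d_j\min\{1,A_{j+1}/h_j\}\Big].
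\]
The $j$th bracket has modulus at most $|d_j|$. It vanishes except in two cases.
\begin{itemize}
\item If $|d_j|>h_j/2$, then $|d_j|\le K\omega_j(d_j)\le K\Omega_j$.
\item If $|d_j|\le h_j/2$ and $A_{j+1}<h_j$, then $|d_j|\le Kn_{j+1}\le K\Omega_{j+1}$ by \eqref{omega}.
\end{itemize}
Also, $|d_J|\le1+\omega_J(d_J)$ because $n_J=1$. Summing proves \eqref{clock}.

\emph{The spatial error.} Let $\mathcal M=\int(1-\alpha)\,dB$, so that $S_n-\tilde B(\tilde T)=\mathcal M_\infty$. Since $|1-\alpha|\le|1-\alpha^2|$,
\[
\langle\mathcal M\rangle_\infty\le\sum_{j<J}\bar d_j^{\,2}/h_j\le K\sum_j\omega_j(d_j)\le K\sum_j\Omega_j.
\]
The processes $\exp(\pm\eta\mathcal M-\eta^2\langle\mathcal M\rangle/2)$ are nonnegative supermartingales starting at one. So
\[
R_\eta=\big(\eta|\mathcal M_\infty|-\eta^2\langle\mathcal M\rangle_\infty/2\big)_+
\]
satisfies $\Pp(R_\eta>x)\le2e^{-x}$. This proves \eqref{space}.

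\section{Proof of Lemma \ref{env}}\label{appB}

Let $\hat q_j$ be the type of the outputs on $I_j$, and let $\Xi=\sum_jn_j\|\hat q_j-Q^*\|^2$. For $0<\theta\le1$, define
\[
q(y^n)=\frac{e^{\theta\,\Xi(y^n)}}{\mathcal Z}\prod_{k=1}^nQ^*(y_k),
\]
where $\mathcal Z$ is the normalizing constant. When the outputs are i.i.d.\ $Q^*$, Lemma~\ref{tame} shows that $\Xi$ is tame. Hence $\log\mathcal Z\le K\theta\log n$ for $\theta\le1/K$. By \eqref{decomp},
\begin{equation}\label{pen}
\imath-nC\le S_n+U_n-\sum_jn_jg(t_j)-\theta\,\Xi+K\theta\log n.
\end{equation}

Hoffman's theorem \cite{hoffman} bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear constraints. For every distribution $P$ on $\mathcal A$, it gives
\[
\dist(P,\Pi_\lambda)\le K\big(g(P)+\|PW-Q^*\|\big).
\]
Under any code, $\Xi'=\sum_jn_j\|\hat q_j-t_jW\|^2$ is tame by Lemma~\ref{tame}. Use Lemma~\ref{couple} with $\mathcal S=\Pi_\lambda$. Squaring Hoffman's bound and using $g(P)^2\le Kg(P)$, we get
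\begin{equation}\label{Lam}
\Lambda\le K\Big(\sum_jn_jg(t_j)+\Xi+\Xi'\Big).
\end{equation}

Let $T(u)=n\sigma^2+\mu u$, and define the almost surely finite function
\[
\Psi(u)=u+\sup_{t\ge0}\big[\tilde B(t)-\eta\,|t-T(u)|\big].
\]
Evaluating the bracket at $t=\tilde T$ and using \eqref{clock} and \eqref{space},
\[
S_n+U_n\le\Psi(U_n)+2\eta(K\Lambda+\Theta)+R_\eta/\eta.
\]
Take $\theta=K'\eta$. By \eqref{Lam}, if the constant $K'$ is large, the negative terms of \eqref{pen} absorb $2\eta K\Lambda$ up to a multiple of $\eta\,\Xi'$. Then choose $\eta_0$ so small that $\theta$ lies in the permitted range and $\eta_0|\mu|\le\frac12$. This gives (a) and (b), with $\Delta=\eta\Theta'+R_\eta/\eta$ for a tame $\Theta'$. Part (d) follows from this form of $\Delta$.

For (c), write $T=T(u)$. We may assume $|\mu u|\le n\sigma^2/2$, since otherwise the bound exceeds one for large $K$. Consider first the times $t\le T/2$ in the supremum. They can give a value above $\tilde B(T)$ only if
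\[
\max_{s\le T}\big[\tilde B(T-s)-\tilde B(T)\big]>\eta T/2.
\]
This has probability at most $e^{-\eta^2T/8}\le1/n$. Outside this event, $\Psi(u)=u+\tilde B(T)+R$, where
\[
R=\sup_{t\ge T/2}\big[\tilde B(t)-\tilde B(T)-\eta|t-T|\big]\ge0.
\]
The supremum of a Brownian motion with drift $-\eta$ is exponential with mean $1/(2\eta)$. Applying this on each side of $T$ gives $\E R\le1/\eta$.

The variable $R$ depends only on the increments of $\tilde B$ after time $T/2$. Given those increments, $\tilde B(T)$ has a density bounded by $K/\sqrt n$. Therefore
\[
\Pp(\Psi(u)\ge x)\le\bar\Phi\Big(\frac{x-u}{\sqrt T}\Big)+\frac K{\eta\sqrt n}.
\]
Replacing $T$ by $n\sigma^2$ changes the Gaussian term by at most $K|u|/n$, uniformly in $x$. This proves (c).

\end{document}
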